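\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{center}
{\Large On the Full Consumption of the Control Resource and the Generic Smoothness of the Boundaries of Attainable Sets under H\"ormander's Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\textbf{Abstract.}
A control-affine system of ordinary differential equations in $\R^n$ is studied, with controls in the ball of radius $r$ of the space $L_q$. The vector fields are smooth, have linear growth and satisfy H\"ormander's condition at the terminal time. Nothing is assumed about singular controls. For $1<q\le 2$ and every $r$ it is proved that an open dense subset of the boundary of the attainable set is reached only by controls which consume the whole resource and have a controllable linearization. For these $q$ and almost every $r$, an open dense subset of the boundary is a $C^2$ hypersurface, each point of which is reached by a single admissible control. For $q=2$ the hypersurface is $C^\infty$, and the exceptional radii, which can occur, form a set of Hausdorff dimension zero. For $q=2$ and analytic systems, an open dense subset of the boundary is an analytic hypersurface for every $r$. Finally, for every $q>1$ it is shown that the targets missed by some locally optimal control with a remaining resource form a countably $(n-1)$-rectifiable set, and that this dimension is sharp.

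\section{Introduction}

When a control is paid for with energy or fuel, one wants to know whether all of the available resource has to be spent. Huseyin, Huseyin and Guseinov \cite{hhg} proved for Urysohn type systems that spending all of it does no harm: the trajectories generated by the sphere of $L_q$ are dense among those generated by the ball. The present paper treats the converse question. Is the whole resource \emph{needed} to reach the boundary of the attainable set, and what does that boundary look like?

Gusev and Zykov \cite{gz} showed that a control leading to the boundary is a local minimizer of the energy and satisfies the maximum principle, provided that the linearization along it is controllable. Algorithms for computing the boundary rest on this result (see, e.g. \cite{gus}). Its hypothesis concerns controls which are not known in advance, and it fails in simple examples. Regularity theorems for the minimum energy function usually exclude such singular controls as well, either by assumption or by taking a generic system (see, e.g. \cite{cjt}, \cite{tre}). They cannot be dismissed by Sard's theorem, since every point can be the endpoint of a singular control \cite{lrt}.

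The closest results which allow singular controls are those of Rifford and Tr\'elat \cite{rt} and Agrachev \cite{agr} for systems without drift, and of Barilari and Boarotto \cite{bb} for systems with drift. According to \cite{agr} and \cite{bb}, for $q=2$ the minimum energy is smooth on an open dense subset of the interior of its domain. This does not describe the boundary of a given attainable set. That boundary is nowhere dense, so it could lie in the excluded set. Moreover, the minimum energy can be discontinuous when there is a drift, so the boundary need not lie in one of its level sets. A whole piece of the boundary could be a barrier, reached with resource to spare and not moved by any further resource.

It is proved below that H\"ormander's condition at the terminal time excludes such pieces, and that for $1<q\le2$ it gives the hypothesis of \cite{gz} on an open dense subset of \emph{every} boundary. For analytic systems the condition only says that the attainable set has interior points. The results concern the Urysohn equations which come from differential equations; for general kernels they are false (Example \ref{ex1}). For $q>2$ full consumption is obtained on a residual subset of the boundary, while controllability of the linearization and smoothness are left open.

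Several ideas are borrowed. Proximal normals are used as in \cite{rt}, and the least rank of the controls reaching a point is used as in \cite{agr}, \cite{bb}. The expansion in Section 3 is of Chen--Fliess type (see \cite{as}). The vanishing of brackets at density points goes back to Derridj's theorem on characteristic sets \cite{der}. The variations in Section 6 are akin to those which give the Goh and generalized Legendre conditions \cite{as}.

The plan of the paper is the following. Section 2 contains the conditions and auxiliary propositions. In Section 3 two brackets are attached to every singular control. In Section 4 full consumption on the boundary and controllability of the linearization are proved (Theorems \ref{t41} and \ref{t42}). In Section 5 the smoothness of the boundary is established (Theorems \ref{t51} and \ref{t52}). In Section 6 the sharp size of the set of targets for which a part of the resource may remain is found (Theorem \ref{t61}).

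\section{Preliminaries}

The system under study is
\begin{equation}\label{sys}
x(t)=x_0+\int_0^t\big[f(s,x(s))+B(s,x(s))u(s)\big]ds,\qquad t\in[0,T],
\end{equation}
where $x\in\R^n$, $n\ge2$, $u\in\R^m$, and $B$ has the columns $b_1,\dots,b_m$. Let $1<q<\infty$, $\frac1p+\frac1q=1$, $L_q=L_q([0,T];\R^m)$ and, for $r>0$,
\[
U_{q,r}=\{u\in L_q:\|u\|_q\le r\},\qquad E(u)=x(T),\qquad A_r=E(U_{q,r}).
\]
The elements of $U_{q,r}$ are the admissible controls, and $A_r$ is the attainable set. The symbol $\cH^k$ denotes Hausdorff measure. A \emph{portion} of the boundary $\partial A_r$ is a nonempty relatively open subset of it.

For vector fields put $[X,Y]=Y'X-X'Y$, where the prime is the derivative in $x$, and set
\[
\cD X=\partial_tX+[f,X],\qquad X_{j,a}=(\cD^jb_a)(T,\cdot),\qquad j\ge0,\quad 1\le a\le m .
\]
The fields $X_{j,a}$ are called \emph{letters}. A \emph{bracket} is a letter or a formal iterated Lie bracket of letters. The \emph{length} of a bracket $X$ is the number of its letters, and its \emph{weight} $|X|$ is the sum of their indices $j$. Outside the examples, the following two conditions are always in force.

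\vspace{2mm}
\textbf{2.A.} The functions $f$ and $B$ are of class $C^\infty$ on $I\times\R^n$, where $I\supset[0,T]$ is an open interval, and $\|f(t,x)\|+\|B(t,x)\|\le c_0(1+\|x\|)$ on $[0,T]\times\R^n$.

\vspace{2mm}
\textbf{2.B.} At every point of $E(L_q)$ the values of the brackets span $\R^n$.
\vspace{2mm}

If $f$ and $B$ are analytic, then 2.B holds as soon as some $A_r$ has an interior point. Indeed, the graphs of all trajectories lie in one integral manifold of the Lie algebra generated by $\partial_t+f,b_1,\dots,b_m$, and this manifold then has dimension $n+1$ (see \cite{as}, \cite{sj}).

Let $P^u_t$ be the diffeomorphism of $\R^n$ which sends the state at time $t$ to the state at time $T$ under the control $u$. Let $g^u_{t,a}=(P^u_t)_*b_a(t,\cdot)$ be the transported control fields. The next facts are standard.

\begin{proposition}\label{p21} {\rm(see \cite{as}, \cite{bb}, \cite{tre})}
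The map $E:L_q\to\R^n$ is of class $C^\infty$. One has $E(u+v)=z(T)$, where $\dot z=\sum_av_a(t)g^u_{t,a}(z)$ and $z(0)=E(u)$. In particular,
\[
E'(u)v=\int_0^T\sum_av_a(t)g^u_{t,a}(E(u))\,dt .
\]
If $u_k\to u$ weakly, then $E(u_k)\to E(u)$, and $E'(u_k)\to E'(u)$ in the operator norm. Hence $A_r$ is compact.
\end{proposition}

A control $u$ is \emph{regular} if $E'(u)$ is onto, i.e. if the linearization along $u$ is controllable. Otherwise it is \emph{singular}. Put $J(u)(t)=\|u(t)\|^{q-2}u(t)$; this is the gradient of $\frac1q\|u\|_q^q$. A control is \emph{normal} if $J(u)=E'(u)^*\lambda$ for some $\lambda\in\R^n$. A normal control may be singular.

\begin{proposition}\label{p22}
The set $A_r$ is the closure of its interior, and every portion of $\partial A_r$ has positive $\cH^{n-1}$ measure.
\end{proposition}

\begin{proof}
The points $E(u)$ with $\|u\|_q<r$ are dense in $A_r$. Fix such a control $u$, with trajectory $x(\cdot)$. By 2.B, for small $\delta>0$ the fields $\partial_t+f$ and $\partial_t+f+b_a$ generate a Lie algebra of rank $n+1$ at $(T-\delta,x(T-\delta))$. By Krener's theorem \cite{kre}, the points reached from there in time less than $\delta$ along concatenated integral curves of these fields contain an open subset of $\R^{n+1}$. Take a nonempty time section of that subset and continue with the zero control. We obtain a family of controls whose endpoints fill an open set. As $\delta\to0$ these controls tend to $u$ in $L_q$, uniformly over the family. This gives the first assertion.

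Consequently, an open ball $W$ centered on $\partial A_r$ contains two balls of equal radii, one inside $A_r$ and one outside. Every segment joining corresponding points of these balls meets $\partial A_r$. So an orthogonal projection of $W\cap\partial A_r$ contains an $(n-1)$-dimensional ball.
\end{proof}

Now let $q\le2$, so that $p\geq 2$. The system of the maximum principle
\begin{equation}\label{ham}
\dot x=f+Bu,\qquad \dot\psi=-\Big(f'+\sum_au_ab_a'\Big)^{\!\top}\psi,\qquad u=\|B^\top\psi\|^{p-2}B^\top\psi
\end{equation}
then has a $C^1$ right-hand side. Let $\cO$ be the open set of those $\xi\in\R^n$ for which the solution with $x(0)=x_0$, $\psi(0)=\xi$ exists on $[0,T]$. Denote its control by $u_\xi$, and put
\[
\cE(\xi)=x(T),\quad \Psi(\xi)=\psi(T),\quad e(\xi)=\tfrac1q\|u_\xi\|_q^q,\quad M_r=\{\xi\in\cO:\|u_\xi\|_q=r\}.
\]

\begin{proposition}\label{p23}
Let $1<q\le2$.

{\rm(i)} The equality $J(u)=E'(u)^*\lambda$ holds if and only if $u=u_\xi$ and $\lambda=\Psi(\xi)$ for some $\xi\in\cO$. In that case $\xi=(P_0^u)'(x_0)^\top\lambda$.

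{\rm(ii)} The map $(\cE,\Psi)$ is injective. The maps $\cE,\Psi,e$ are $C^1$. For $q=2$ they are $C^\infty$, and analytic if $f$ and $B$ are. Moreover,
\begin{equation}\label{de}
e'(\xi)=\Psi(\xi)^\top\cE'(\xi),\qquad \operatorname{Im}\cE'(\xi)\subset\operatorname{Im}E'(u_\xi).
\end{equation}

{\rm(iii)} The sets $K(r,R)=\{\xi\in\cO:\|u_\xi\|_q\le r,\ \|\Psi(\xi)\|\le R\}$ are compact.
\end{proposition}

\begin{proof}
We have $E'(u)^*\lambda=B^\top\psi$, where $\psi$ solves the adjoint equation with $\psi(T)=\lambda$. This gives (i). Assertion (ii) follows from uniqueness for (\ref{ham}), the dependence of its solutions on the initial data, and the chain rule. For $\xi\in K(r,R)$, Gronwall's inequality bounds $x(\cdot)$ and $\psi(\cdot)$ uniformly. Hence $K(r,R)$ is bounded and its limit points belong to $\cO$, which gives (iii).
\end{proof}

We shall use the area formula in the following form \cite[3.2.3]{fed}: a $C^1$ map of a $k$-dimensional manifold sends null sets, and also the set where its rank is less than $k$, to $\cH^k$-null sets.

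\section{Singular Controls near the Terminal Time}

For a vector field $X$ and $\zeta=(y,\lambda)\in\R^{2n}$ denote
\[
h_X(\zeta)=\langle\lambda,X(y)\rangle,\qquad \vec h_X(\zeta)=\big(X(y),-X'(y)^\top\lambda\big).
\]
Thus $\vec h_X$ is the Hamiltonian field of $h_X$, and
\begin{equation}\label{poi}
dh_Y(\vec h_X)=h_{[X,Y]} .
\end{equation}
We say that $X$ \emph{vanishes at} $\zeta$ if $h_X(\zeta)=0$.

\begin{proposition}\label{p31}
For every integer $w\ge0$ there is a finite set $\cB_w$ of brackets of weight less than $w$ such that, for every $u\in L_q$ and as $\tau=T-t\to0$,
\begin{equation}\label{exp}
g^u_{t,a}=\sum_{i=0}^w\frac{(-\tau)^i}{i!}X_{i,a}+\sum_{X\in\cB_w}o(\tau^{|X|})\,X+o(\tau^w).
\end{equation}
The coefficients in the second sum are scalar functions of $t$. The last term is estimated in the $C^1$ norm on compact sets.
\end{proposition}

\begin{proof}
Put $u_0=1$, $\cD_0=\cD$ and $\cD_k=[b_k,\cdot\,]$ for $1\le k\le m$. Every smooth field $Z(t,x)$ satisfies
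\[
(P_t^u)_*Z(t,\cdot)=Z(T,\cdot)-\sum_{k=0}^m\int_t^Tu_k(s)\,(P^u_s)_*(\cD_kZ)(s,\cdot)\,ds .
\]
Start with $Z=b_a$ and apply this identity $N$ times, where $N>pw$. By H\"older's inequality $\int_t^T|u_k|\,ds=O(\tau^{1/p})$, so the remainder is $O(\tau^{N/p})=o(\tau^w)$.

The other terms are scalar multiples of the fields $(\cD_{k_1}\cdots\cD_{k_l}b_a)(T,\cdot)$ with $l<N$. Suppose that exactly $i$ of the indices are zero. Since $\cD$ is a derivation of the Lie bracket, this field is a linear combination of brackets of weight $i$. If $l=i$, its coefficient is $(-\tau)^i/i!$. If $l>i$, the modulus of its coefficient is at most $\tau^i(\int_t^T\|u\|ds)^{l-i}=o(\tau^i)$. It remains to move the terms with $i>w$, and those with $i=w<l$, into the remainder.
\end{proof}

\begin{proposition}\label{p32}
Let $\lambda\ne0$, $E'(u)^*\lambda=0$ and $\zeta=(E(u),\lambda)$. Let $w$ be the least weight of a bracket which does not vanish at $\zeta$. Then all letters of weight $w$ vanish at $\zeta$. Furthermore, there are a letter $F=X_{j,a}$ with $2j\le w$ and a bracket $G$ of weight $w-j$ such that
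\begin{equation}\label{FG}
h_F(\zeta)=h_G(\zeta)=0,\qquad h_{[F,G]}(\zeta)\ne0 ,
\end{equation}
and such that, if $2j=w$, all brackets $[X_{i,a},X_{w-i,a}]$, $0\le i\le w$, vanish at $\zeta$.
\end{proposition}

\begin{proof}
The number $w$ exists by 2.B. The fields $g^u_{t,a}$ vanish at $\zeta$ for all $t$ and $a$. So (\ref{exp}) gives $\tau^wh_{X_{w,a}}(\zeta)=o(\tau^w)$, which is the first assertion.

Suppose that some $[X_{j,a},X_{w-j,a}]$ does not vanish at $\zeta$. By antisymmetry we may assume that $j<w-j$, and we take $F=X_{j,a}$, $G=X_{w-j,a}$.

Otherwise choose a shortest bracket of weight $w$ which does not vanish at $\zeta$. Its length is at least two. By the Jacobi identity it is a linear combination of brackets $[Z_1,[Z_2,\dots,[Z_{l-1},Z_l]\dots]]$ in the same letters, with a letter of greatest weight in the place of $Z_l$. One of these does not vanish at $\zeta$. Write it as $[F,G]$ with $F=Z_1=X_{j,a}$. Then $j\le|Z_l|\le w-j$. Both $F$ and $G$ have weight at most $w$ and length less than $l$, so they vanish at $\zeta$.
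\end{proof}

\section{Full Consumption of the Resource on the Boundary}

The relations (\ref{FG}) cannot hold on a subset of positive measure of a Lagrangian manifold. We apply this observation to the outer normals of $A_r$.

\begin{proposition}\label{p41}
Let $q>1$ and $r>0$. Almost every $z\notin A_r$ has a unique nearest point $y$ in $A_r$, and every $u\in U_{q,r}$ with $E(u)=y$ satisfies
\begin{equation}\label{good}
\|u\|_q=r,\qquad E'(u)^*(z-y)=\nu J(u)\quad\text{for some }\nu>0 .
\end{equation}
\end{proposition}

\begin{proof}
The function $\varphi(z)=\max_{y\in A_r}\big(\langle z,y\rangle-\frac12\|y\|^2\big)$ is convex, and every point of $A_r$ nearest to $z$ is a subgradient of $\varphi$ at $z$. By Alexandrov's theorem \cite[Theorem 13.51]{rw} there is a set $\Omega$ of full measure on which $\nabla\varphi$ exists and is differentiable relative to $\Omega$, with a symmetric derivative. For $z\in\Omega$ the nearest point is $y=\nabla\varphi(z)$. Put $\zeta(z)=(y,z-y)$.

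Fix brackets $F$ and $G$, and suppose that $\zeta(z)$ satisfies (\ref{FG}) on a subset of $\Omega$ of positive measure. Let $z$ be a density point belonging to this subset, and let $S$ be the derivative of $\nabla\varphi$ at $z$. Then $dh_F$ and $dh_G$, taken at $\zeta(z)$, are zero on
\[
\Lambda=\{(Sv,\,v-Sv):v\in\R^n\}.
\]
This subspace has dimension $n$, and the standard symplectic form is zero on it because $S$ is symmetric. Thus $\Lambda$ equals its skew-orthogonal complement. Hence $\vec h_F\in\Lambda$, and (\ref{poi}) gives $h_{[F,G]}(\zeta(z))=0$, a contradiction.

There are only countably many pairs $F,G$. By Proposition \ref{p32}, for almost every $z\notin A_r$ we therefore have $E'(u)^*(z-y)\ne0$ whenever $E(u)=y$. If such a control $u$ is admissible, it minimizes $\|E(\cdot)-z\|^2$ on the convex set $U_{q,r}$. So it maximizes the nonzero linear functional $E'(u)^*(z-y)$ on $U_{q,r}$. The case of equality in H\"older's inequality gives (\ref{good}).
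\end{proof}

\begin{theorem}\label{t41}
Let $q>1$ and $r>0$. The points of $\partial A_r$ for which every admissible control reaching them is normal and has norm $r$ are dense in $\partial A_r$. The points of $\partial A_r$ which can be reached by a control of norm less than $r$ form a set of the first category in $\partial A_r$.
\end{theorem}

\begin{proof}
Given $y_0\in\partial A_r$, take $z$ as in Proposition \ref{p41} and close to $y_0$. Its nearest point $y$ lies in $\partial A_r$, and $\|y-y_0\|\le2\|z-y_0\|$. This proves the density. For $\rho<r$ the closed set $A_\rho\cap\partial A_r$ contains none of these points, so it is nowhere dense in $\partial A_r$. Take the union over rational $\rho<r$.
\end{proof}

The controls in Theorem \ref{t41} may still be singular. The next proposition is used to exclude this on a dense set.

\begin{proposition}\label{p42}
Let $1<q\le2$, $r>0$ and $N_r=\{\xi\in M_r:u_\xi\text{ is singular}\}$. Then $\cH^{n-1}(\cE(N_r))=0$.
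\end{proposition}

\begin{proof}
For $\xi\in N_r$ choose $\mu\ne0$ with $E'(u_\xi)^*\mu=0$. Any multiple of $\mu$ can be added to the multiplier $\Psi(\xi)$. By Proposition \ref{p23}(i), a whole line through $\xi$ thus lies in $\cO$ and generates the same control. This line meets one of the coordinate hyperplanes $H_1,\dots,H_n$. Hence $\cE(N_r)=\bigcup_i\cE(N_r\cap H_i)$.

The function $e$ is constant on $N_r$. So $e'(\xi)$ is zero on $H_i$ for $\cH^{n-1}$-almost every $\xi\in N_r\cap H_i$. For such $\xi$, by (\ref{de}), the space $\cE'(\xi)H_i$ is orthogonal to both $\Psi(\xi)$ and $\mu$. These two vectors are independent, because $E'(u_\xi)^*\Psi(\xi)=J(u_\xi)\ne0$. Thus $\cE|_{H_i\cap\cO}$ has rank at most $n-2$ almost everywhere on $N_r\cap H_i$, and the area formula applies.
\end{proof}

Denote by $\Gamma_r$ the set of those $y\in\partial A_r$ for which every $u\in U_{q,r}$ with $E(u)=y$ is regular.

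\begin{theorem}\label{t42}
Let $1<q\le2$. For every $r>0$ the set $\Gamma_r$ is open and dense in $\partial A_r$. Every admissible control reaching a point of $\Gamma_r$ consumes the whole resource and equals $u_\xi$ for some $\xi\in M_r$.
\end{theorem}

\begin{proof}
For $y\in A_r$ put
\[
k(y)=\min\{\operatorname{rank}E'(u):u\in U_{q,r},\ E(u)=y\}.
\]
By Proposition \ref{p21} and the weak compactness of $U_{q,r}$, all the sets $\{y\in A_r:k(y)\le l\}$ are compact. In particular, $\Gamma_r$ is open in $\partial A_r$.

Suppose that some portion is disjoint from $\Gamma_r$, and let $k<n$ be the greatest value of $k(\cdot)$ on it. This value is taken on a smaller portion. So there is an open ball $W$ centered on $\partial A_r$ with $k(\cdot)=k$ on $\overline W\cap\partial A_r$. The set of operators
\[
\mathcal K=\{E'(u):u\in U_{q,r},\ E(u)\in\overline W\cap\partial A_r,\ \operatorname{rank}E'(u)\le k\}
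\]
is compact, and all its elements have rank exactly $k$. Hence $\operatorname{Im}L$ depends continuously on $L\in\mathcal K$. Since $L^*$ is injective on $\operatorname{Im}L$, there is $c>0$ such that
\begin{equation}\label{low}
\|L^*\lambda\|_p\ge c\|\lambda\|\qquad\text{for all }L\in\mathcal K,\ \lambda\in\operatorname{Im}L .
\end{equation}

Let $y\in W\cap\partial A_r$ belong to the dense set of Theorem \ref{t41}. Choose an admissible control $u$ reaching $y$ with $\operatorname{rank}E'(u)=k$. Then $\|u\|_q=r$ and $J(u)=E'(u)^*\lambda$ for some $\lambda$. We may replace $\lambda$ by its orthogonal projection on $\operatorname{Im}E'(u)$. Then (\ref{low}) gives $\|\lambda\|\le R$, where $R=r^{q-1}/c$ does not depend on $y$. Thus $y\in\cE(N_r\cap K(r,R))$. This set is compact, so it contains the whole portion $W\cap\partial A_r$. That contradicts Propositions \ref{p22} and \ref{p42}. Hence $\Gamma_r$ is dense.

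The last assertion is proved as in \cite{gz}. Let $u$ be admissible and regular. If $\|u\|_q<r$, then $E(u)$ is interior to $A_r$, because a $C^1$ map with a surjective derivative is open at the point in question. If $u$ is not normal, then the map $v\mapsto(E(v),\|v\|_q^q)$ has a surjective derivative at $u$, and $E(u)$ is again interior. So $E(u)\in\partial A_r$ forces $u$ to be normal and of norm $r$.
\end{proof}

\begin{corollary}
For $1<q\le2$ and every $r>0$ one has $\partial A_r\subset cl\,\cE(M_r)\subset A_r$.
\end{corollary}

Thus the solutions of (\ref{ham}) with full consumption approximate the entire boundary, including its points reached only by singular controls.

\begin{example}\label{ex1}
Put $\omega(s)=\sqrt{1+s^2}-1$. Let $T=2$, $x_0=0$ and
\[
\dot x_1=u,\qquad \dot x_2=\beta(t)\,\omega(x_1),
\]
where $\beta$ is smooth, positive on $[0,1)$ and zero on $[1,2]$. The rank condition holds at all times $t<1$, but not at $T$. The set $A_r$ lies in the half-plane $x_2\ge0$. A point $(s,0)$ with $|s|<r$ is reached by the control equal to $0$ on $[0,1]$ and to $s$ on $(1,2]$, which is singular and has norm $|s|$. Small excursions of $x_1$ during $[0,1]$ give all nearby points of the half-plane. So this segment is a portion of $\partial A_r$, and the conclusions of Theorems \ref{t41} and \ref{t42} fail.

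The same happens for the set of values $x(1)$ of the Urysohn system
\[
x_1(t)=\varepsilon\int_0^1u_1(s)\,ds,\qquad x_2(t)=\varepsilon\int_0^1\big[\omega(x_2(s))+(1-t)u_2(s)\big]ds ,
\]
for which $x_2(1)\ge0$, with equality exactly when $\int_0^1u_2\,ds=0$. Its kernels are analytic, and it satisfies the conditions of \cite{hhg} for small $\varepsilon>0$.
\end{example}

\section{Smoothness of the Boundary}

In this section $1<q\le2$. Let $C_r=\{\cE(\xi):\xi\in M_r,\ \det\cE'(\xi)=0\}$. Let $D_r$ be the set of points $y\notin C_r$ such that $y=\cE(\xi)=\cE(\tilde\xi)$ for some $\xi,\tilde\xi\in M_r$ with $\Psi(\tilde\xi)\ne\pm\Psi(\xi)$. The set of \emph{exceptional radii} is
\[
\cR=\{r>0:\cH^{n-1}(C_r\cup D_r)>0\}.
\]
Cover the set where $\det\cE'\ne0$ by countably many open sets $O_i$ on which $\cE$ is a diffeomorphism, and put $V_i=e\circ(\cE|_{O_i})^{-1}$. By (\ref{de}),
\begin{equation}\label{grad}
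\nabla V_i(\cE(\xi))=\Psi(\xi),\qquad\xi\in O_i .
\end{equation}
So $V_i$ is of class $C^2$, and of class $C^\infty$ if $q=2$.

\begin{proposition}\label{p51}
The set $\cR$ has Lebesgue measure zero. If $q=2$, it has Hausdorff dimension zero. If $q=2$, $f=0$ and $B$ does not depend on $t$, it is empty.
\end{proposition}

\begin{proof}
The sets $S_{ij}=\{V_i=V_j,\ \nabla V_i\ne\pm\nabla V_j\}$ are hypersurfaces, so their $\cH^{n-1}$ measure is $\sigma$-finite. The set $D_r$ is covered by the sets $S_{ij}\cap\{V_i=r^q/q\}$. For fixed $i,j$ these are disjoint for different $r$. Hence $\cH^{n-1}(D_r)=0$ for all but countably many $r$.

By (\ref{de}), the map $(\cE,e):\cO\to\R^{n+1}$ has rank less than $n$ on the set where $\det\cE'=0$. So the image of this set is $\cH^n$-null. By Eilenberg's inequality \cite[2.10.25]{fed}, almost all its sections by the hyperplanes $e=\mathrm{const}$ are $\cH^{n-1}$-null. These sections are the sets $C_r$, and the first assertion follows.

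Let $q=2$, and let $r^2/2$ be a regular value of $e$. Then $M_r$ is a hypersurface, and $\ker\cE'(\xi)$ is tangent to it by (\ref{de}). So $\cE|_{M_r}$ has rank less than $n-1$ wherever $\det\cE'=0$, and $\cH^{n-1}(C_r)=0$. The critical values of a $C^\infty$ function form a set of Hausdorff dimension zero \cite[3.4.3]{fed}. This gives the second assertion.

In the last case $\|B^\top\psi\|$ is constant along (\ref{ham}), so
\[
2e(\xi)=T\|B(x_0)^\top\xi\|^2=T\|B(\cE(\xi))^\top\Psi(\xi)\|^2 .
\]
By the first equality, $e$ has no positive critical value. By the second, proportional gradients $\nabla V_i,\nabla V_j$ at a point where $V_i=V_j>0$ are equal or opposite. So they are independent on $S_{ij}\cap\{V_i=r^2/2\}$, and this set is a manifold of dimension $n-2$. Thus $C_r$ and $D_r$ are $\cH^{n-1}$-null for every $r$.
\end{proof}

\begin{theorem}\label{t51}
Let $1<q\le2$ and $r\notin\cR$, where $\cR$ is the null set of Proposition \ref{p51}. Then $\partial A_r$ has a relatively open dense subset which is an embedded hypersurface of class $C^2$, and of class $C^\infty$ if $q=2$. Each point of this subset is reached by exactly one admissible control. This control is regular and normal, and it consumes the whole resource.
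\end{theorem}

\begin{proof}
By Theorem \ref{t42} it suffices to find a portion with these properties inside an arbitrary portion $\Sigma\subset\Gamma_r$. As in the proof of Theorem \ref{t41}, take $z$ satisfying Proposition \ref{p41} whose nearest point $y$ lies in $\Sigma$. Choose an open ball $W$ centered at $y$ such that $W\cap\partial A_r\subset\Sigma$ and $k(\cdot)=n$ on $\overline W\cap A_r$. By compactness there is $c>0$ with
\begin{equation}\label{low2}
\|E'(u)^*\lambda\|_p\ge c\|\lambda\|\qquad\text{for }\lambda\in\R^n,\ u\in U_{q,r},\ E(u)\in\overline W .
\end{equation}
By Proposition \ref{p23}, the set $K=\{\xi\in M_r:\cE(\xi)\in\overline W\}$ is therefore compact. If $\xi\in K$ and $\cE(\xi)=y$, then $\Psi(\xi)$ is a positive multiple of $z-y$, by (\ref{good}) and (\ref{low2}). After shrinking $W$ we thus have $\langle\Psi(\xi),z-y\rangle>0$ on $K$. In particular, $\Psi$ does not take opposite values on $K$.

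By Proposition \ref{p22} there is a point $y_*\in W\cap\partial A_r$ outside $C_r\cup D_r$. By Theorem \ref{t42}, $y_*=\cE(\xi_*)$ for some $\xi_*\in K$. This $\xi_*$ is unique, since $y_*\notin D_r$ and $(\cE,\Psi)$ is injective. It belongs to some $O_i$, since $y_*\notin C_r$. As $K$ is compact, $y_*$ has a neighborhood $W_*\subset W\cap\cE(O_i)$ such that $K\cap\cE^{-1}(W_*)\subset O_i$. By Theorem \ref{t42} again, every point of $W_*\cap\partial A_r$ is reached by exactly one admissible control, and
\begin{equation}\label{inc}
W_*\cap\partial A_r\subset W_*\cap\{V_i=r^q/q\}.
\end{equation}

By (\ref{grad}), $\nabla V_i(y_*)\ne0$. So we may take $W_*$ to be a coordinate cube in which the right-hand side of (\ref{inc}) is the middle hyperplane. Neither open half of the cube meets $\partial A_r$. Hence each half lies either in the interior or in the complement of $A_r$. Both possibilities occur, by Proposition \ref{p22}. Therefore (\ref{inc}) is an equality, and $W_*\cap\partial A_r$ is the required portion.
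\end{proof}

By the last assertion of Proposition \ref{p51}, the theorem applies to closed sub-Riemannian balls of every radius, for structures satisfying 2.A and 2.B. For analytic systems with drift, the smoothness also holds without exceptional radii.

\begin{theorem}\label{t52}
Let $q=2$, and let $f$ and $B$ be analytic. Then for every $r>0$ the boundary $\partial A_r$ has a relatively open dense subset which is an embedded analytic hypersurface.
\end{theorem}

\begin{proof}
Let $y\in\Gamma_r$, and let $W$ be a ball centered at $y$ for which (\ref{low2}) holds. Each point of $A_r\cap\overline W$ is reached by a control of least norm. This control is regular, hence normal by the Lagrange multiplier rule. Therefore
\[
A_r\cap\overline W=\cE\big(K(r,r/c)\big)\cap\overline W .
\]
The set $K(r,r/c)$ is compact and semianalytic, and $\cE$ is analytic. So $A_r\cap\overline W$ is subanalytic, and so is $W\cap\partial A_r$. A subanalytic set is an analytic submanifold near each point of a relatively open dense subset (see \cite{bm}). Here the local dimension is less than $n$, because $\partial A_r$ is nowhere dense, and at least $n-1$, by Proposition \ref{p22}. Since $\Gamma_r$ is dense in $\partial A_r$, the theorem follows.
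\end{proof}

\begin{example}\label{ex2}
For $C^\infty$ systems the exceptional radii cannot be omitted. We construct a system with $n=m=q=2$, satisfying 2.A and 2.B, for which an arc of $\partial A_1$ has a dense set of corners.

Let $\theta_k$ be distinct numbers, dense in $(0,\pi)$. Let $I_k\subset(\frac13,\frac23)$ be disjoint open intervals arranged in the same order as the $\theta_k$; the gaps of a Cantor set will do. Take smooth functions $\beta_k\ge0$ supported in $I_k$, with integrals $\ell_k>0$ and with $\|\beta_k\|_{C^k}\le\varepsilon2^{-k}$. Define a smooth curve by
\[
\gamma(0)=0,\qquad\gamma'(s)=\sum_k\beta_k(s)(\cos\theta_k,\sin\theta_k).
\]
Choose a smooth function $R_0$ with $R_0'>0$, with $R_0(s)=s$ for small and for large $s$, and with $R_0(s)\le2-\sqrt{1-s^2}$ on $[0,1]$, where equality holds on $[\frac13,\frac23]$. Put $R=R_0+\sqrt{4+\|\gamma\|^2}-2$. For small $\varepsilon$ we have $R'>\|\gamma'\|$. Then
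\[
\Phi(x)=\gamma(\|x\|)+R(\|x\|)\,x/\|x\|,\qquad\Phi(0)=0,
\]
is a diffeomorphism of the plane, and so are all its convex combinations with the identity. Since $\Phi(x)-x$ is bounded, $\Phi$ is the flow from time $1$ to time $2$ of a bounded smooth field $f$ which is zero for $t\notin(1,2)$. Let $T=3$, $x_0=0$ and $B=\beta(t)\,\mathrm{Id}$, where $\beta$ is smooth and zero on $[1,2]$, $\beta(3)\ne0$, and $\int_0^1\beta^2dt=\int_2^3\beta^2dt=1$.

Allot the energy $s^2$ to $[0,1]$ and $1-s^2$ to $[2,3]$. This gives the disc with center $\gamma(s)$ and radius $R(s)+\sqrt{1-s^2}$. The union of these discs is
\[
A_1=\big\{x:\|x\|^2\le4+2\max_s\langle x,\gamma(s)\rangle\big\}.
\]
In the direction $(\sin\theta,-\cos\theta)$, $0<\theta<\pi$, its boundary lies at the distance $h(\theta)+\sqrt{4+h(\theta)^2}$ from the origin, where $h(\theta)=\sum_k\ell_k\max\{\sin(\theta-\theta_k),0\}$. This arc has a corner at every $\theta_k$.
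\end{example}

\section{Optimal Controls with a Remaining Resource}

We return to an arbitrary $q>1$. Let $Z$ be the set of targets $z\in\R^n$ with the following property: for some $r>0$ the function $\|E(\cdot)-z\|$ has a local minimizer $u$ on $U_{q,r}$, in the $L_q$ norm, such that $\|u\|_q<r$ and $E(u)\ne z$. For $z\notin Z$, whatever the value of $r$, a locally optimal control either hits the target or consumes the whole resource. Local minima of this kind are studied as traps of control landscapes; in \cite{rvr} they are excluded under global and local controllability assumptions.

\begin{theorem}\label{t61}
For every $q>1$ the set $Z$ is covered by countably many Lipschitz images of $\R^{n-1}$.
\end{theorem}

\begin{proof}
Let $u$ and $z$ be as in the definition of $Z$, and put $y=E(u)$, $\lambda=z-y$, $\zeta=(y,\lambda)$. Then $u$ is a local minimizer in the whole space $L_q$. So $E'(u)^*\lambda=0$, and there is a set $O\ni u$ from a fixed countable base of open sets of $L_q$ such that
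\begin{equation}\label{prox}
\langle\lambda,E(\tilde u)-y\rangle\le\tfrac12\|E(\tilde u)-y\|^2\qquad\text{for all }\tilde u\in O .
\end{equation}
Divide the pairs $(u,\zeta)$ into countably many classes, according to $O$ and the objects $w$, $F=X_{j,a}$, $G$ of Proposition \ref{p32}. Fix a class $S$ and a pair $(u,\zeta)\in S$.

Call $\Delta=(\Delta_1,\Delta_2)\in\R^{2n}$ \emph{tangent} if $\Delta=\lim(\zeta_k-\zeta)/\varepsilon_k$, where $\varepsilon_k\downarrow0$ and the pairs $(u_k,\zeta_k)\in S$ converge to $(u,\zeta)$ in norm. The zero vector is tangent. The brackets in $\cB_w$, the letters $X_{0,a},\dots,X_{w,a}$ and $G$ vanish throughout $S$. Hence
\begin{equation}\label{tan}
dh_X(\Delta)=0\quad\text{for all these }X\text{ and all tangent }\Delta .
\end{equation}
Here and below differentials are taken at $\zeta$. We shall find a subspace of dimension $n+1$ which contains no nonzero tangent vector.

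\emph{Step 1. A variation of the control.} Let the $a$-th component of $v$ be equal to $\delta^{-j-1}$ on $[T-\delta,T]$ and to zero elsewhere, and let its other components be zero. Write $g_t=g^u_{t,a}$, and put
\[
Y=\int_0^Tv_a(t)g_t\,dt,\qquad\eta=(\eta_1,\eta_2)=\vec h_Y(\zeta),
\]
\[
Q=\iint_{t<t'}v_a(t)v_a(t')\,h_{[g_t,g_{t'}]}(\zeta)\,dt\,dt' .
\]
Expanding the differential equation in Proposition \ref{p21} to the second order, we get
\begin{equation}\label{second}
E'(u)v=\eta_1,\qquad\langle\lambda,E''(u)(v,v)\rangle=-\langle\eta_1,\eta_2\rangle+Q .
\end{equation}
By (\ref{exp}), as $\delta\to0$,
\[
Y=\sum_{i=0}^w\frac{(-1)^i\delta^{i-j}}{(i+1)!}X_{i,a}+\sum_{X\in\cB_w}o(\delta^{|X|-j})X+o(\delta^{w-j}).
\]
If $|X|<j$, then $[X,G]$ has weight less than $w$ and vanishes at $\zeta$. Together with (\ref{poi}) and (\ref{tan}), this gives
\begin{equation}\label{est}
dh_G(\eta)\to\frac{(-1)^jh_{[F,G]}(\zeta)}{(j+1)!}\ne0,\quad\ \|\eta\|=O(\delta^{-j}),\quad\ |dh_Y(\Delta)|\le o(\delta^{w-j})\|\Delta\|,
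\end{equation}
uniformly over the tangent vectors $\Delta$.

Now insert (\ref{exp}) into $[g_t,g_{t'}]$, for $t,t'\in[T-\delta,T]$. The terms of total weight less than $w$ vanish at $\zeta$. The terms $[X_{i,a},X_{w-i,a}]$ coming from the first sums have coefficients $O(\delta^w)$, and they vanish at $\zeta$ if $2j=w$. All other terms are $o(\delta^w)$. Thus $Q=O(\delta^{w-2j})$ if $2j<w$, and $Q=o(1)$ if $2j=w$. In both cases
\begin{equation}\label{Q}
Q\to0\quad\text{as }\delta\to0 .
\end{equation}

\emph{Step 2. Comparison of two minimizers.} Fix $\delta$, a number $s\in\R$ and a tangent vector $\Delta$, and write $\zeta_k=(y_k,\lambda_k)$. For large $k$ apply (\ref{prox}) to the pair $(u_k,\zeta_k)$ with $\tilde u=u+\varepsilon_ksv$, and to the pair $(u,\zeta)$ with $\tilde u=u_k-\varepsilon_ksv$. Put $H=\langle\lambda,E''(u)(v,v)\rangle$. Since $E'(u)^*\lambda=E'(u_k)^*\lambda_k=0$, Taylor's formula gives
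\begin{align*}
\langle\lambda_k,y-y_k\rangle+\varepsilon_ks\langle\lambda_k-\lambda,E'(u)v\rangle+\tfrac12\varepsilon_k^2s^2H&\le\tfrac12\varepsilon_k^2\|\Delta_1-s\eta_1\|^2+o(\varepsilon_k^2),\\
\langle\lambda,y_k-y\rangle+\varepsilon_ks\langle\lambda_k-\lambda,E'(u_k)v\rangle+\tfrac12\varepsilon_k^2s^2H&\le\tfrac12\varepsilon_k^2\|\Delta_1-s\eta_1\|^2+o(\varepsilon_k^2).
\end{align*}
Add these inequalities, divide by $\varepsilon_k^2$ and pass to the limit:
\[
-\langle\Delta_1,\Delta_2\rangle+2s\langle\Delta_2,\eta_1\rangle+s^2H\le\|\Delta_1-s\eta_1\|^2 .
\]
Let $\theta=(\theta_1,\theta_2)=\Delta-s\eta$. In view of (\ref{second}) and the identity $dh_Y(\Delta)=\langle\Delta_2,\eta_1\rangle-\langle\Delta_1,\eta_2\rangle$, the last inequality reads
\begin{equation}\label{key}
-\langle\theta_1,\theta_2\rangle-\|\theta_1\|^2\le-s\,dh_Y(\Delta)-s^2Q .
\end{equation}

\emph{Step 3. The subspace.} Let $\Pi=\{\theta:\theta_2=-2\theta_1\}$. On $\Pi$ the left-hand side of (\ref{key}) equals $\frac15\|\theta\|^2$. Suppose that $\Delta=\theta+s\eta$ is tangent and $\theta\in\Pi$. From $dh_G(\Delta)=0$ and (\ref{est}) we obtain, for small $\delta$,
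\[
|s|\le C\|\theta\|,\qquad\|\Delta\|\le C\delta^{-j}\|\theta\|,
\]
where $C$ does not depend on $\delta$, $\theta$ or $s$. Then (\ref{est}), (\ref{Q}) and (\ref{key}) give
\[
\tfrac15\|\theta\|^2\le\big(o(\delta^{w-2j})+o(1)\big)\|\theta\|^2 .
\]
Since $2j\le w$, we can fix $\delta$ so small that this forces $\theta=0$ and $s=0$. The case $\Delta=0$ shows that $\Pi+\R\eta$ has dimension $n+1$. The general case shows that it contains no nonzero tangent vector.

\emph{Step 4. The covering.} Let $L:\R^{2n}\to\R^{n-1}$ be linear with kernel $\Pi+\R\eta$. There are $c>0$ and a rational $\rho>0$ such that
\[
\|L(\tilde\zeta-\zeta)\|\ge c\|\tilde\zeta-\zeta\|
\]
for all $(\tilde u,\tilde\zeta)\in S$ within distance $\rho$ of $(u,\zeta)$. Otherwise the kernel would contain a tangent unit vector. After multiplying $L$ by $2/c$ and perturbing it slightly, the same inequality holds with $c=1$ and with a rational matrix $L$.

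Such a pair $(L,\rho)$ is obtained for every element of $S$. Divide $S$ according to these countably many pairs. Using the separability of $L_q$, divide each part into countably many sets of diameter less than $\rho$. On each resulting set $\zeta$ is a Lipschitz function of $L\zeta\in\R^{n-1}$, and so is $z=y+\lambda$. Every such function has a Lipschitz extension to $\R^{n-1}$, which proves the theorem.
\end{proof}

\begin{example}
With $\omega$ as in Example \ref{ex1}, let $x_0=0$ and
\[
\dot x_1=u,\qquad\dot x_i=t^{i-2}\omega(x_1),\quad i=2,\dots,n .
\]
For $\kappa(t)=(0,1,t,\dots,t^{n-2})$ and $j\ge1$ one has $[X_{0,1},X_{j,1}]=-\omega''(x_1)\kappa^{(j-1)}(T)$. Since $\omega''>0$, this analytic system satisfies 2.A and 2.B. All its trajectories have $x_2,\dots,x_n\ge0$. So the zero control is optimal for every target with $z_1=0$ and $z_2,\dots,z_n<0$. Hence the dimension $n-1$ in Theorem \ref{t61} cannot be lowered. Moreover, for every $r$ the origin is a boundary point of $A_r$ reached with no consumption at all. Thus the dense sets in Theorems \ref{t41} and \ref{t42} cannot be replaced by the whole boundary.
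\end{example}

\end{document}
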